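# Sharp convergence thresholds for partial-sum estimation of squared concentration in the Fisher–von Mises–Langevin distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbar, Jiang and Popov estimate the squared concentration $\kappa^2$ of the Fisher–von Mises–Langevin distribution in $\mathbb R^n$ by truncating a power series and replacing each term by a U-statistic. We determine how far this construction reaches. In every dimension $n\ge2$ there is a finite threshold: as terms are added, the bias tends to zero for $\kappa$ below it and is unbounded for $\kappa$ above it. As $n\to\infty$ the threshold is asymptotic to $n^{4/3}/(2^{5/3}\gamma)$, where $\gamma$ is determined by the complex zeros of $\mathrm{Ai}'(s)^2-s\,\mathrm{Ai}(s)^2$. Averaging the same estimators over a binomial truncation level, with fixed success probability $t\in(0,1)$, raises the threshold to $(\frac14+o(1))\,n\,e^{(1-t)n+t}$, although it remains finite. Below their thresholds, and with a suitably growing number of terms, both estimators attain the Cramér–Rao bound asymptotically.

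## 1. Introduction

Observations that record a direction are points of the sphere $\mathbb S^{n-1}\subset\mathbb R^n$. Their standard model is the Fisher–von Mises–Langevin (FvML) distribution, which has a mean direction $\mu$ and a concentration $\kappa>0$ [7].

Jabbar, Jiang and Popov [5] proved that $\kappa$ has no unbiased estimator, and turned to the *intensity* $\zeta=\kappa^2$. They expand $\zeta$ in powers of the squared mean resultant length and estimate the first $M$ terms without bias. They show that the remaining bias vanishes as $M\to\infty$ for $\kappa<\rho_n$. Here $\rho_n$ is an unspecified positive number, at most the first positive zero of $J_{n/2-1}$, which is asymptotic to $n/2$. This leaves the question of which concentrations the method can actually handle.

We answer it for a family of estimators indexed by $t\in(0,1]$. The truncation level is averaged over the binomial law $\mathrm{Bin}(M,t)$, so $t=1$ is the estimator of [5]. Each member has a threshold $\kappa_{n,t}$. Below it the bias decays geometrically in $M$, and above it the bias grows geometrically along a subsequence. For every $n\ge2$ and $t\in(0,1]$ we prove

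$$\tfrac16(n-1)^{4/3}\le\kappa_{n,t}<\infty .$$

Thus **in every dimension, the series of [5] diverges at all sufficiently large concentrations**. We also find the exact growth of the threshold. As $n\to\infty$,

$$\kappa_{n,1}\sim\frac{n^{4/3}}{2^{5/3}\gamma},\qquad\qquad \kappa_{n,t}\sim\frac n4\,e^{(1-t)n+t}\quad\text{for fixed }t\in(0,1),$$

where

$$\gamma=\sup\{\operatorname{Re}\sqrt s:\ \mathrm{Ai}'(s)^2=s\,\mathrm{Ai}(s)^2\}\in(0,\infty).\tag{1.1}$$

Reweighting the U-statistics already computed in [5] therefore makes the range of convergence exponential in the dimension.

Section 2 collects background and earlier results. Section 3 proves that the thresholds exist and are finite. Section 4 treats $t=1$. Section 5 treats $t<1$ and proves efficiency, and Section 6 concludes.

## 2. Background

Throughout, $n\ge2$, $m=n-1$, $\nu=n/2-1$ and $q=1-t$. The open unit disc is $\mathbb D$, and square roots are principal.

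### 2.1. The distribution and the function $A_n$

The law $\mathrm{FvML}(\mu,\kappa)$ has density proportional to $e^{\kappa\mu^\top x}$ on $\mathbb S^{n-1}$. With $A=A_n=I_{\nu+1}/I_\nu$, an observation $X$ satisfies $\mathbb EX=A(\kappa)\mu$ and $\operatorname{Var}(\mu^\top X)=A'(\kappa)$ [7]. The function $A$ maps $(0,\infty)$ increasingly onto $(0,1)$. We need it in the complex plane.

**Proposition 2.1 (Properties of $A_n$).**

1. *$A$ is odd, meromorphic and real on $\mathbb R$, and $\operatorname{Re}A(z)$ has the sign of $\operatorname{Re}z$. Its poles are purely imaginary. Its zeros are $0$ and the points $\pm iy$ with $y>0$ and $J_{\nu+1}(y)=0$. Away from the poles, $A'>0$ on both coordinate axes.*
2. *$A'=1-A^2-mA/z$.*
3. *$|A(iy)|<1$ for real $|y|\le m/2$.*
4. *If $\kappa>0$ and $u=A(\kappa)^2$, then $m\sqrt u/(1-u)\le\kappa\le n\sqrt u/(1-u)$.*

*Proof.* Property 1 follows from the variance formula and the expansion $A(z)=\sum_k 2z/(z^2+j_k^2)$ over the positive zeros $j_k$ of $J_\nu$ [12, §15.41]. Property 2 is the Bessel recurrence.

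For property 3 write $A(iy)=i\alpha(y)$. Then $\alpha'=1+\alpha^2-m\alpha/y$, and $\alpha\sim y/n$ near $0$. At a first point $y\in(0,m/2]$ with $\alpha=2y/m$ we would have $\alpha'=\alpha^2-1\le0$, contrary to property 1. Hence $0<\alpha<2y/m$ on $(0,m/2]$.

Property 4 is the inverted form of Amos's bounds [1],

$$\frac{\kappa}{n/2+\sqrt{\kappa^2+n^2/4}}\le A(\kappa)\le\frac{\kappa}{m/2+\sqrt{\kappa^2+m^2/4}}.\qquad\square$$

### 2.2. Partial-sum U-statistics

Let $Z(w)=\sum_{\ell\ge1}c_\ell w^\ell$ be the analytic germ with $Z(A(z)^2)=z^2$ near $z=0$. Let $X_1,\dots,X_N$ be independent FvML observations. Write $U_\ell$ for the average of

$$(X_{i_1}\!\cdot X_{i_2})\cdots(X_{i_{2\ell-1}}\!\cdot X_{i_{2\ell}})$$

over all tuples of distinct indices, so that $\mathbb EU_\ell=A(\kappa)^{2\ell}$. For $N\ge2M$, the estimator of [5] is $\hat\zeta_M=\sum_{\ell\le M}c_\ell U_\ell$.

Averaging $\hat\zeta_L$ over $L\sim\mathrm{Bin}(M,t)$, with $\hat\zeta_0=0$, gives

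$$\hat\zeta_{M,t}=\sum_{\ell=1}^M\pi_{M,\ell}\,c_\ell\,U_\ell,\qquad \pi_{M,\ell}=\mathbb P\{\mathrm{Bin}(M,t)\ge\ell\}.$$

Its mean is $Z_{M,t}(A(\kappa)^2)$, where $Z_{M,t}(w)=\sum_{\ell\le M}\pi_{M,\ell}c_\ell w^\ell$. In particular the bias does not depend on $N$.

### 2.3. Existing results on the inverse series

For $n=3$, $A$ is the Langevin function, whose inverse appears in rubber elasticity. Itskov, Dargazany and Hörnes [4] estimated the radius of convergence of the inverse numerically as $0.904$. Rickaby and Scott [10] identified its complex singularities as square-root branch points and tabulated them. They also discuss an Euler transformation that removes the nearest ones. Apart from the local convergence statement in [5], we know of no earlier result on the radius for general $n$, or on its growth with $n$.

Binomial averaging of partial sums is Euler's summation method, and Proposition 3.1 below is its classical convergence criterion [3, Ch. VIII]. Comparing a Bessel ratio with a root of its Riccati equation is standard on the real line [11]. The proof of Lemma 4.3 uses the first-contact technique familiar from differential subordination [8].

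## 3. Impossibility of convergence at every concentration

The function $\varphi(s)=ts/(1-qs)$ maps $\mathbb D$ conformally onto the disc $\Delta\subseteq\mathbb D$ with diameter $(-t/(2-t),1)$. Put

$$u_{n,t}=\sup\{u\in(0,1]:\ Z\text{ extends analytically to }u\Delta\}.$$

Define $\kappa_{n,t}\in(0,\infty]$ by $A(\kappa_{n,t})^2=u_{n,t}$. Note that $u_{n,t}\ge u_{n,1}$.

**Proposition 3.1 (The threshold).** *Let $u=A(\kappa)^2$.*

1. *If $\kappa<\kappa_{n,t}$, then $Z(u)=\kappa^2$, and $Z_{M,t}=Z+O(\vartheta^M)$ uniformly on a complex neighborhood of $u$, for some $\vartheta<1$.*
2. *If $\kappa>\kappa_{n,t}$, then $\limsup_{M\to\infty}|Z_{M,t}(u)-\kappa^2|^{1/M}>1$.*

*Proof.* The power $\varphi^\ell$ is the generating function of the time of the $\ell$th success in Bernoulli trials. Hence $Z_{M,t}(w)$ is the $M$th partial sum, at $s=1$, of the Taylor series of $s\mapsto Z(w\varphi(s))$.

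If $u<u_{n,t}$, this function is analytic and bounded on a disc of radius greater than one, uniformly for $w$ near $u$. Cauchy's estimates give the rate. The identity $Z(A(z)^2)=z^2$ persists along $[0,\kappa]$.

If $u>u_{n,t}$, the series with $w=u$ has radius less than one. Its terms $Z_{M,t}(u)-Z_{M-1,t}(u)$ then grow geometrically along a subsequence. $\square$

Since $w\in u\Delta$ exactly when $|w|<|tu+qw|$, we have $u\Delta=\{G<u\}$ for the Lipschitz function

$$G(w)=t^{-1}\Big(\sqrt{|w|^2-q^2(\operatorname{Im}w)^2}-q\operatorname{Re}w\Big).$$

It satisfies $G(w)\ge|w|$, with equality if $w\ge0$ or $t=1$. A *critical point* is a zero of $A'$, and its image under $A$ is a *critical value*.

**Lemma 3.2 (Continuation of $Z$).**

1. *If a simply connected domain $U\subseteq\mathbb D$ contains no critical value, then every component of $A^{-1}(U)$ is mapped conformally onto $U$.*
2. *$u_{n,t}\ge\min\{1,\inf_zG(A(z)^2)\}$, where $z$ runs over the critical points.*
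3. *If a path $\Gamma$ avoiding the poles joins $0$ to another zero of $A$, then $u_{n,t}\le\max_\Gamma G(A^2)$.*

*Proof.* A lift $z(\tau)$ of a smooth compact path $a(\tau)$ in $U$ satisfies $z'=a'/(1-a^2-ma/z)$. The right side is bounded when $|z|$ is large, so the lift stays bounded. At the end of its interval of definition, its cluster set is connected and lies in a discrete fiber of $A$. It is therefore a single point, where $A'\ne0$, and the lift continues. The monodromy theorem proves part 1.

For part 2, apply part 1 to the star-shaped domain $\{a:G(a^2)<u\}$, with $u$ the stated minimum. The inverse branch $K$ with $K(0)=0$ is odd, so $K(a)^2$ is an analytic function of $a^2\in u\Delta$.

If part 3 failed, $Z(A(z)^2)=z^2$ would persist along $\Gamma$. At the endpoint $z\neq0$ this gives $0=z^2$. $\square$

To locate the critical points, let $S=\mathbb C\setminus\{iy:|y|\ge m/2\}$ and define

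$$p=\sqrt{1+\frac{4z^2}{m^2}},\qquad g=\frac{2z}{m(1+p)},\qquad E=\frac{g-A}{1+gA}.$$

The map $g$ takes $S$ conformally onto $\mathbb D$ and preserves the quadrants. It satisfies

$$z=\frac{mg}{1-g^2},\qquad p=\frac{1+g^2}{1-g^2},\qquad g+\frac1g=\frac{mp}z,\qquad g'=\frac g{zp}.$$

On the slits we use boundary values from the right.

**Lemma 3.3 (A bounded comparison function).** *The function $E$ is analytic on $S$, with $|E|\le1$ on $S$ and $|E|=1$ on the slits. The critical points of $A$ are the zeros of $E$ in $S\setminus\{0\}$, and $A=g$ at each of them. Moreover,*

$$E'=-\Big(g+\frac1g\Big)E+\frac{1+E^2}{mp^2}.\tag{3.1}$$

*Proof.* By oddness it suffices to work in $\operatorname{Re}z\ge0$. Where $\operatorname{Re}g>0$ we have $\operatorname{Re}(A+1/g)>0$. The remaining points are $iy$ with $|y|\le m/2$, where $|gA|<1$. Thus $1+gA$ never vanishes.

The formula

$$E=-\frac1g+\frac{1+g^2}{g^2(A+1/g)}$$

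shows that $E$ is continuous at the poles of $A$. It also shows that $E$ is bounded near infinity, where $g\to1$. On the slits $|g|=1$ and $A$ is purely imaginary, so $|1+gA|=|g-A|$.

Hence $E\circ g^{-1}$ is bounded on $\mathbb D$ and has unimodular boundary values except possibly at $\pm1$. The Phragmén–Lindelöf principle gives $|E|\le1$.

The Riccati equation factors as $A'=(g-A)(1+gA)/g$. This identifies the critical points, none of which lies on an axis. Finally, differentiating $E$ gives

$$E'=(1+E^2)\frac{g'}{1+g^2}-\Big(g+\frac1g\Big)E,$$

and $g'/(1+g^2)=1/(mp^2)$. $\square$

**Lemma 3.4 (Far field).** *There is an absolute constant $C_0$ such that, for $z=x+iy$ with $x,y\ge0$ and $|z|\ge C_0m$,*

$$E(z)=E_0\,e^{-2x}+\frac m{8z^2}\Big(1+O\big(me^{-x}+m/|z|\big)\Big).\tag{3.2}$$

*Here $E_0=E(iy)$ if $y\ge x/2$, and $E_0=0$ otherwise. The implied constant is absolute.*

*Proof.* Put $z_0=iy$ in the first case and $z_0=x/2$ in the second. On the segment $[z_0,z]$ a point $\omega$ satisfies $|\omega|\ge|z|/3$ and $|d\omega|\le\sqrt2\,d\!\operatorname{Re}\omega$. There

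$$g+\frac1g=2+O\Big(\frac{m^2}{|z|^2}\Big),\qquad\frac1{mp^2}=\frac m{4\omega^2}+O\Big(\frac{m^3}{|z|^4}\Big).$$

For $C_0$ large, (3.1) and $|E|\le1$ give $|E(\omega)|\le e^{-\operatorname{Re}(\omega-z_0)}+O(m/|z|^2)$. Substituting this back into (3.1), the function $H=E-m/(8\omega^2)$ satisfies

$$H'+2H=O\Big(\frac{m^2}{|z|^2}\big(e^{-\operatorname{Re}(\omega-z_0)}+|z|^{-1}\big)\Big).$$

Variation of constants gives

$$H(z)=H(z_0)e^{-2(z-z_0)}+O\Big(\frac{m^2}{|z|^2}\big(e^{-\operatorname{Re}(z-z_0)}+|z|^{-1}\big)\Big).$$

In the first case this is (3.2). In the second, $\operatorname{Re}(z-z_0)\ge|z|/3$, so the right side is $O(m^2/|z|^3)$. $\square$

We measure how far $a^2$ lies inside $\Delta$ by $d(a)=-\log G(a^2)$. From now on, implied constants may depend on $t$. The function $d(e^{-\xi})$ is smooth near $\xi=0$, and

$$d(e^{-\xi})=2\operatorname{Re}\xi-2q(\operatorname{Im}\xi)^2+O(|\xi|^4).$$

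If $g=e^{-\xi}$, then $2\sinh\xi=m/z$. Also $A=(g-E)/(1+gE)$. Consequently, when $\operatorname{Re}z\ge0$ and both $m/|z|$ and $|E|$ are small,

$$d(g)=\frac{mx}{|z|^2}-\frac{qm^2y^2}{2|z|^4}+O\Big(\frac{m^3}{|z|^3}\Big),\qquad d(A)=d(g)+4\operatorname{Re}E+O\Big(|E|^2+\frac{m|E|}{|z|}\Big).\tag{3.3}$$

In particular, if $y/m^5\to\infty$, then uniformly for $0\le x\le\sqrt y$,

$$d(g)=\frac m{2y^2}\big(2x-qm+o(1)\big).\tag{3.4}$$

**Theorem 3.5 (The threshold is finite).** *For every $n\ge2$ and $t\in(0,1]$, $\kappa_{n,t}<\infty$. More precisely, fix $t$ and let $(n,y)$ run through any sequence with $J_{\nu+1}(y)=0$ and $y/m^5\to\infty$. With $\Lambda=8y^2/m$,*

$$-\log u_{n,t}\ge\frac4\Lambda\big(\log\Lambda-qm-o(1)\big).\tag{3.5}$$

*Proof.* We apply Lemma 3.2(3) to the polygonal path $0\to y\to y+iy\to iy$. It suffices to bound $d(A)$ below by the right side of (3.5) on each part of the path. Put $\delta=(m/y)^{1/2}$, and define $x_1$ by $e^{-2x_1}=\delta$. Since $A(iy)=0$, we have $E(iy)=g(iy)=1+O(\delta^2)$.

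*Step 1: The top side, $0\le x\le x_1$.* By (3.2), $E=e^{-2x}+O(\delta^2)$. Also $g=1+O(\delta^2)$, so $A=\tanh x+O(\delta^2)$. Therefore $G(A^2)\le1-\delta+O(\delta^2)$. Eventually $d(A)\ge\delta/2\ge(4/\Lambda)\log\Lambda$.

*Step 2: The top side, $x_1\le x\le\sqrt y$.* Here $me^{-x}\le(m^5/y)^{1/4}\to0$. So (3.2) gives, uniformly,

$$E=(1+o(1))e^{-2x}-(1+o(1))/\Lambda.$$

By (3.3) and (3.4),

$$d(A)=\frac4\Lambda\Big((1+o(1))\Lambda e^{-2x}+2x-1-qm+o(1)\Big).$$

The inequality $\lambda e^{-2x}+2x\ge1+\log\lambda$, valid for $\lambda>0$, gives the required bound.

*Step 3: The rest of the path.* On the remainder of the top side and on the vertical side, $\operatorname{Re}z\ge\sqrt y$ and $y\le|z|\le\sqrt2\,y$. By (3.2), $E=O(m/y^2)$. By (3.3), eventually

$$d(A)\ge\frac m{2y^2}\big(\sqrt y-O(m)\big)\ge\frac4\Lambda\log\Lambda.$$

On $[0,y]$ the function $A$ increases, so $d(A)\ge d(A(y))$.

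*Step 4: Fixed dimension.* We have proved (3.5). Now fix $n$ and let $y\to\infty$ through the zeros of $J_{\nu+1}$. The right side of (3.5) is eventually positive, so $u_{n,t}<1$. $\square$

The first coefficients $c_\ell$, tabulated in [5], are positive. This pattern cannot continue.

**Corollary 3.6 (Sign changes).** *For every $n\ge2$, infinitely many $c_\ell$ are negative and infinitely many are positive.*

*Proof.* The series $Z$ has radius $u_{n,1}<1$. It continues analytically along $[0,1)$, because $A'>0$ on $\mathbb R$. By Pringsheim's theorem its coefficients cannot eventually have one sign. $\square$

## 4. The threshold of the partial-sum U-statistic

Let

$$u_n^*=\inf\{|A(z)|^2:A'(z)=0\}.$$

Lemma 3.2 gives $u_{n,1}\ge u_n^*$. We first confine the critical values. We then show that, for large $n$, the smallest one is a singularity of $Z$ itself, rather than only of other inverse branches.

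**Lemma 4.1 (Location of the critical values).** *Let $w$ be the square of a critical value. Then $1/3\le|w|<1$ and*

$$m\,|1+w|\,(1-|w|)^2\le40.\tag{4.1}$$

*In particular $1-|w|\le(40/m)^{1/3}$. These points $w$ have no accumulation point in $\mathbb D$.*

*Proof.* The function $E\circ g^{-1}$ is odd and bounded by one. By Schwarz's lemma it equals $bF(b^2)$, with $F$ analytic and $|F|\le1$ on $\mathbb D$. We have $F(0)=1/n$, and the zeros of $F$ are exactly the squared critical values. Equation (3.1) becomes

$$F+2wF'=-m\Big(\frac{1+w}{1-w}\Big)^2F+\frac{1+wF^2}{1+w}.$$

At a zero of $F$, this equation and its derivative give

$$2wF'=\frac1{1+w},\qquad m\,\frac{1+w}{(1-w)^2}=-\frac3{1+w}-4w^2F''-\frac{2w}{(1+w)^2}.$$

The first identity and the Schwarz–Pick bound $|F'|\le1/(1-|w|^2)$ give $|w|\ge1/3$.

In the second, use Cauchy's bound $|F''|\le2/(1-|w|)^2$ and $|1+w|\ge1-|w|$. This gives

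$$m|1+w|(1-|w|)^2\le\big(3-|w|+8|w|^2\big)|1-w|^2\le40.\qquad\square$$

**Corollary 4.2 (An explicit range).** *For every $n\ge2$ and $t\in(0,1]$, $\kappa_{n,t}\ge(n-1)^{4/3}/6$.*

*Proof.* We have $u_{n,t}\ge u_n^*\ge\max\{1/3,\,1-(40/m)^{1/3}\}$. Apply Proposition 2.1(4), noting that $\sqrt3\cdot40^{1/3}<6$. $\square$

**Lemma 4.3 (The other inverse branches).** *Let $r^2\le1-2/n$. Let $\tilde K$ be analytic on $|a|<r$, with $A(\tilde K(a))=a$ and $\tilde K(0)=ij$ for some $j>0$. Then $v=a\tilde K'/\tilde K$ satisfies $\operatorname{Im}v<0$ whenever $\operatorname{Re}a>0$.*

*Proof.* *Step 1: A differential equation.* Neither $\tilde K$ nor $\tilde K'$ vanishes. Put $D=a\,d/da$ and $P=(1+a^2)/(1-a^2)$. The Riccati equation gives $1/v+m=\tilde K(1-a^2)/a$. Differentiating,

$$Dv=Q(v)(P-v),\qquad DP=P^2-1,\qquad\text{where }Q(v)=v(1+mv).$$

Here $Q(v)\ne0$ for $a\ne0$. The hypothesis on $r$ gives

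$$\operatorname{Re}P\ge\frac{1-|a|^2}{1+|a|^2}>\frac1m.$$

*Step 2: First contact.* By symmetry $v(-\bar a)=\overline{v(a)}$. Hence $\chi=-\operatorname{Im}v/\operatorname{Re}a$ extends continuously to the disc, and equals $iv'$ on the imaginary diameter. Since $v=a/(ij)+O(a^2)$, we have $\chi(0)>0$.

Suppose $\chi$ has a zero. Take one, $a_0$, of least modulus, with $\operatorname{Re}a_0\ge0$. Then $v(a_0)$ is real. Write

$$P(a_0)=\alpha+i\beta,\qquad Q_0=Q(v(a_0)),\qquad\psi(\theta)=\operatorname{Im}v(a_0e^{i\theta}).$$

We have $\psi^{(k)}(0)=\operatorname{Im}\big(i^kD^kv(a_0)\big)$, and $\psi(\theta)\le0$ whenever $\operatorname{Re}(a_0e^{i\theta})>0$.

*Step 3: The case $\operatorname{Re}a_0>0$.* Now $\psi$ has a local maximum at $0$. From $\psi'(0)=0$ we get $v(a_0)=\alpha$, so $Dv(a_0)=iQ_0\beta$. Hopf's boundary lemma, applied to $\operatorname{Im}v$ on the right half of the disc $|a|<|a_0|$, gives $Q_0\beta>0$. Differentiating the equation once,

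$$\psi''(0)=-\operatorname{Im}D^2v(a_0)=-Q_0\beta(2\alpha-Q_0)=Q_0\beta\,\alpha(m\alpha-1)>0.$$

This is impossible at a maximum.

*Step 4: The case $\operatorname{Re}a_0=0$.* Now $v'(a_0)=0$, so $v(a_0)=P(a_0)=\alpha\in(1/m,1)$ and $Q_0>0$. On the imaginary diameter $v$ has the sign of $\operatorname{Im}a$, so $a_0=i|a_0|$. Differentiating the equation twice gives, at $a_0$,

$$D^2v=Q_0(\alpha^2-1),\qquad D^3v=Q_0(\alpha^2-1)\,\alpha(1-m\alpha)>0.$$

Thus $\psi(0)=\psi'(0)=\psi''(0)=0$ and $\psi'''(0)<0$. So $\psi(\theta)>0$ for small $\theta<0$, where $\operatorname{Re}(a_0e^{i\theta})>0$. This is again a contradiction. Hence $\chi>0$ throughout. $\square$

**Proposition 4.4 (The radius of convergence).** *If $u_n^*\le1-2/n$, then $u_{n,1}=u_n^*$.*

*Proof.* Put $r=\sqrt{u_n^*}$. Choose a critical point $z_0$ in the open first quadrant with $|A(z_0)|=r$. Then $a_0=A(z_0)=g(z_0)$ lies in the same quadrant. The Riccati equation gives $A''(z_0)=ma_0/z_0^2$. With $z=z_0e^\eta$,

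$$\log(A/a_0)=\tfrac m2\eta^2+O(\eta^3),\qquad zA'/A=m\eta+O(\eta^2).$$

As $\tau\uparrow1$, the segment $\tau a_0$ therefore has a lift with $\eta\sim-i\sqrt{(2/m)\log(1/\tau)}$. Along this lift $v=A/(zA')$ satisfies $\operatorname{Im}v\to+\infty$. By Lemma 3.2(1), the lift belongs to an inverse branch $\tilde K$ on $|a|<r$.

Suppose $\tilde K$ is not the branch $K$ with $K(0)=0$. Their images are then disjoint, and the image of $K$ contains every real $z$ with $|A(z)|<r$. So the image of $\tilde K$ lies in the upper half-plane, and $\tilde K(0)=ij$ with $j>0$. This contradicts Lemma 4.3.

Hence $\tilde K=K$. It follows that $Z'(a^2)=K(a)^2v/a^2$ is unbounded as $a\to a_0$ along the segment, so $u_{n,1}\le u_n^*$. $\square$

**Theorem 4.5 (The $n^{4/3}$ law).** *The constant $\gamma$ in (1.1) is positive and finite. For all sufficiently large $n$ we have $u_{n,1}=u_n^*$. As $n\to\infty$,*

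$$1-u_{n,1}\sim2\gamma\Big(\frac4n\Big)^{1/3},\qquad\kappa_{n,1}\sim\frac{n^{4/3}}{2^{5/3}\gamma}.$$

*Proof.* *Step 1: The Airy function.* Let $\mathcal K(s)=\mathrm{Ai}'(s)^2-s\,\mathrm{Ai}(s)^2$. Since $\mathcal K'=-\mathrm{Ai}^2$, this entire function has order $3/2$, and so it has infinitely many zeros. None is real, because $\mathcal K(s)=\int_s^\infty\mathrm{Ai}^2>0$ on $\mathbb R$. Thus $\gamma>0$.

Put $h=-\mathrm{Ai}'/\mathrm{Ai}$. The zeros of $\mathrm{Ai}$ are real, so its Hadamard product shows that $\operatorname{Im}h$ has the sign of $\operatorname{Im}s$. The zeros of $\mathcal K$ are therefore exactly the zeros of $\sqrt s-h(s)$ in $\Omega=\mathbb C\setminus(-\infty,0]$.

*Step 2: The scaling limit.* Let $\varepsilon=(4/m)^{1/3}$ and $z(s)=i(m/2-s/\varepsilon)$. Olver's uniform expansion [9, §10.20; see also (10.19.8)] gives

$$\varepsilon^{-1}J_\nu(m/2-s/\varepsilon)\to\mathrm{Ai}(s)\quad\text{locally uniformly in }s\in\mathbb C.$$

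The derivatives converge as well. We also have $A(iy)=i\big(\nu/y-J_\nu'(y)/J_\nu(y)\big)$ and $p(z(s))^2=\varepsilon^2s-\varepsilon^4s^2/4$. So, locally uniformly in $\Omega$,

$$A(z(s))=i\big(1-\varepsilon h(s)+o(\varepsilon)\big),\qquad g(z(s))=i\big(1-\varepsilon\sqrt s+o(\varepsilon)\big).$$

Consequently

$$\frac{A-g}{i\varepsilon}\to\sqrt s-h(s),\qquad\frac{1-|g|^2}\varepsilon\to2\operatorname{Re}\sqrt s.\tag{4.2}$$

*Step 3: Critical points exist.* By Hurwitz's theorem, each zero $s$ of $\mathcal K$ produces critical points with $1-|A|^2\sim2\varepsilon\operatorname{Re}\sqrt s$. Lemma 4.1 then gives $2\gamma\le10^{1/3}$. We also obtain

$$\liminf_{n\to\infty}(1-u_n^*)/\varepsilon\ge2\gamma.$$

*Step 4: There are no smaller critical values.* Take a critical point $z_n$ in the upper half-plane such that $w=g(z_n)^2$ has modulus $u_n^*$. For large $n$, Step 3 gives $1-|w|\ge\gamma\varepsilon$. Then (4.1) gives $|1+w|\le10\varepsilon/\gamma^2$. Hence $p=(1+w)/(1-w)$ satisfies

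$$p=O(\varepsilon),\qquad\operatorname{Re}p=\frac{1-|w|^2}{|1-w|^2}\ge\frac{\gamma\varepsilon}4.$$

Since $2z_n/m=i\sqrt{1-p^2}$, we have $z_n=z(s_n)$ with $s_n=(p/\varepsilon)^2+O(\varepsilon^2)$. So $s_n$ eventually stays in a compact subset of $\Omega$. By (4.2), each of its limit points is a zero of $\mathcal K$, and

$$\limsup_{n\to\infty}(1-u_n^*)/\varepsilon\le2\gamma.$$

*Step 5: Conclusion.* We have shown $1-u_n^*\sim2\gamma\varepsilon$, which eventually exceeds $2/n$. Proposition 4.4 gives $u_{n,1}=u_n^*$. Proposition 2.1(4) gives $\kappa_{n,1}\sim n/(2\gamma\varepsilon)$. $\square$

A numerical evaluation, used in no proof, finds zeros of $\mathcal K$ near $-2.79\pm1.09i$, which appear to attain the supremum. This suggests $\gamma\approx0.32$ and $\kappa_{n,1}\approx0.98\,n^{4/3}$ for large $n$.

## 5. Binomially weighted estimators of intensity

The singularities responsible for Theorem 4.5 lie near $w=-1$. For fixed $t<1$ the disc $\Delta$ stays away from that point. The threshold is then set by critical points at exponential distance from the origin.

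**Theorem 5.1 (The exponential law).** *For fixed $t\in(0,1)$, as $n\to\infty$,*

$$\kappa_{n,t}\sim\frac n4\,e^{(1-t)n+t}.$$

*Proof.* Since $qm+1=(1-t)n+t$, Proposition 2.1(4) reduces the claim to

$$-\log u_{n,t}\sim4e^{-qm-1}.\tag{5.1}$$

*Step 1: The obstruction.* The function $\sqrt y\,J_{\nu+1}(y)$ solves $f''+\big(1-(n^2-1)/(4y^2)\big)f=0$. The coefficient is at least $3/4$ for $y\ge n$. By Sturm comparison, every interval of length $4$ in $[n,\infty)$ contains a zero.

Choose a zero $y$ within $4$ of $(me^{qm+1}/8)^{1/2}$. Then $y/m^5\to\infty$ and $\log\Lambda=qm+1+o(1)$. Theorem 3.5 gives

$$-\log u_{n,t}\ge(4+o(1))e^{-qm-1}.$$

*Step 2: Locating the relevant critical points.* By Lemma 3.2(2), it remains to prove $d(g(z))\le(4+o(1))e^{-qm-1}$ along any sequence of critical points with $d(g(z))>0$ and $n\to\infty$. By symmetry we may take $z=x+iy$ in the first quadrant.

The point $w=g(z)^2$ lies in $\Delta$. The map $w\mapsto(1+w)/(1-w)$ sends $\Delta$ onto the half-plane $\operatorname{Re}p>q$. Thus

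$$\frac{1-|w|^2}{|1-w|^2}>q.$$

Lemma 4.1 gives $|w|\to1$, so $w\to1$ and $|z|/m\to\infty$. It follows that $p=2z/m+o(1)$. Hence $x\ge qm/3$ eventually, and $me^{-x}\to0$.

*Step 3: Bounding $d$.* Set $E(z)=0$ in (3.2). The case $E_0=0$ is impossible, so $|E_0|=1$ by Lemma 3.3. Therefore

$$e^{2x}=(1+o(1))\,8|z|^2/m.$$

In particular $|z|$ is exponentially large in $m$, and $x=O(\log|z|)$. So $y\sim|z|$ and (3.4) applies:

$$d(g(z))=(4+o(1))\,e^{-2x}\big(2x-qm+o(1)\big).$$

Since $\sup_xe^{-2x}(2x-c)=e^{-c-1}$, this is at most $(4+o(1))e^{-qm-1}$. This proves (5.1). $\square$

### 5.1. Efficiency below the threshold

Jabbar, Jiang and Popov ask whether their estimator achieves the Cramér–Rao bound. The Fisher information for $\kappa$ is $A'(\kappa)$, and $\kappa$ is orthogonal to $\mu$. The bound for $\zeta$ is therefore $4\kappa^2/(NA'(\kappa))$.

Above the threshold, Proposition 3.1 shows that the mean squared error is unbounded as $M\to\infty$, however $N\ge2M$ is chosen. Below it, the bound is attained asymptotically.

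**Theorem 5.2 (Efficiency).** *Fix $n\ge2$, $t\in(0,1]$ and $0<\kappa<\kappa_{n,t}$. If $M/\log N\to\infty$ and $M/N\to0$, then*

$$N\,\mathbb E\big(\hat\zeta_{M,t}-\kappa^2\big)^2\to\frac{4\kappa^2}{A'(\kappa)}.$$

*Proof.* Let $\theta_0=A(\kappa)\mu$, $u=A(\kappa)^2$ and $f(\theta)=Z_{M,t}(\theta^\top\theta)$. By Proposition 3.1 there are $B,\delta>0$, independent of $M$, such that $|f|\le B$ on the closed complex ball of radius $\delta$ about $\theta_0$.

Put $Y_i=X_i-\theta_0$. Expanding the multilinear kernels gives the Hoeffding decomposition $\hat\zeta_{M,t}=\sum_{j=0}^{2M}V_j$ (see [2, 6]), where

$$V_j=\binom Nj^{-1}\sum_{i_1<\dots<i_j}\frac{f^{(j)}(\theta_0)[Y_{i_1},\dots,Y_{i_j}]}{j!}.$$

Summands with different index sets are orthogonal. Since $\|Y_i\|\le2$, Cauchy's estimate on a polydisc of radius $\delta/(2j)$ bounds each summand by $B(2j/\delta)^j/j!\le B(2e/\delta)^j$. With $C=4e^2/\delta^2$ and $4CM\le N$,

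$$\sum_{j\ge2}\mathbb EV_j^2\le B^2\sum_{j=2}^{2M}\Big(\frac{Cj}N\Big)^j\le B^2\sum_{j\ge2}\Big(\frac{Cj}N\Big)^22^{2-j}=O(N^{-2}).$$

Next, $V_0-\kappa^2=O(\vartheta^M)=o(N^{-1/2})$. Finally,

$$N\,\mathbb EV_1^2=4Z_{M,t}'(u)^2A(\kappa)^2A'(\kappa).$$

Here $Z_{M,t}'(u)\to Z'(u)=\kappa/(A(\kappa)A'(\kappa))$, which gives the limit. $\square$

## 6. Conclusion

The partial-sum U-statistic of [5] has a finite range of convergence in every dimension, and that range grows like $n^{4/3}$. Binomial weights make the range exponential in $n$, but no success probability makes it infinite. Within these ranges the estimators are asymptotically efficient when $\log N\ll M\ll N$.

These thresholds describe the limit $M\to\infty$ for the stated weights. They do not rule out a good approximation at a well-chosen finite $M$. Nor do they apply to other summation methods such as Lindelöf's, which sums $Z$ on all of $[0,1)$ [3, Ch. VIII].

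Two questions remain. Does $u_{n,1}=u_n^*$ hold for every $n\ge2$, rather than only for large $n$? How large must $M$ and $N$ be for the weighted estimator to be accurate when $\kappa$ is a fixed fraction of its threshold?
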